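# Root Causes and Direct Effects without a Common Clock in Finite-State Systems with Short Delays

Claude

*Autonomous unpublished manuscript*

**Key words:** *Causality, time series, root cause analysis, summary causal graphs, cyclic graphs, unpaired data*

**Abstract.** Root cause analysis usually compares joint distributions, which requires aligned time series. We show that in a broad nonparametric class, no two series ever need to be observed together. We consider stationary finite-state systems in which every series has a memory of its own and every delay is, up to clock offsets, shorter than the memory of the cause. The summary causal graph may be unknown and may contain any cycles. Under explicit conditions that hold generically, the law of a single series determines its own mechanism up to the naming of its parents' configurations. Together with the histograms of the other series, it determines the graph and all direct effects among its ancestors, up to clock offsets. Root causes are therefore identifiable from separate recordings. For generic first-order models, the histograms serve only to name the series and their states. For generic synchronous models, and for linear models with short delays, we obtain a weaker result: a statistic of one series that depends on its own mechanism only. All results concern exact distributions.

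## 1 Introduction

A failure in an interconnected system makes many measurements abnormal at once. Root cause analysis tries to separate the components whose mechanisms have changed from those that merely react. For time series, the available knowledge is often a summary causal graph (SCG), which records which series influences which and omits the lags. The EasyRCA algorithm (Assaad et al., 2023) treats SCGs whose only cycles are loops. Ferreira (2023) extends the analysis to cyclic SCGs and determines when a linear direct effect can be estimated by adjustment (see also Ferreira and Assaad, 2024).

That report leaves two difficulties. Firstly, a cycle of anomalous vertices has no root in the graph, so one has to compare direct effects, and these may admit no adjustment set. The report asks how root causes can be found in that case. Secondly, adjustment needs aligned series. All four monitored systems in its Table 1 have timestamp errors and two have misaligned series, while none of the ten algorithms listed there handles either problem.

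We study the extreme form of both difficulties. The SCG is arbitrary, and nothing is known about how the clock of one series relates to the clock of another. The data consist of the law of each series taken alone. For independent samples, such data say almost nothing about causation. For finite-state time series with short delays, we show that they generically determine the graph, the direct effects and the root causes, up to delays on the edges. The reason is that the law of one series can be extrapolated to histories that step backwards in time, and these histories expose the states of its parents.

Section 2 gives the model and its assumptions. Section 3 reviews earlier work and explains the idea. Section 4 states the identifiability results and examines their limits. The proofs are in the Appendix.

## 2 Problem setup

### 2.1 Time series and their representations

**Definition 1 (Finite-State Dynamic SCM).** Let $\mathcal V$ be a finite set of series. The *structure* of a dynamic structural causal model (SCM) gives each $Y\in\mathcal V$ a finite alphabet with at least two letters, a *memory* $p_Y\ge1$, and a finite set of lags $\Gamma_{XY}\subset\mathbb N$ for each $X\ne Y$. Write
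$$\bar Y_t=(Y_{t-p_Y+1},\dots,Y_{t-1}),\qquad Z^Y_t=(X_{t-\gamma})_{X\neq Y,\ \gamma\in\Gamma_{XY}} .$$
The word $\bar Y_t$ is empty if $p_Y=1$. The *table* of $Y$ is a family of square stochastic matrices with positive entries,
$$Q_Y^{m,z}(u,b)=P\big(Y_t=b\mid do(Y_{t-p_Y}=u,\ \bar Y_t=m,\ Z^Y_t=z)\big).$$
The full-time causal graph is acyclic. The variables are drawn from their tables with independent noises, in a causal order, starting from the remote past.

By positivity, this defines a unique stationary law, and every finite configuration has positive probability. The SCG has a loop at each vertex and an edge $X\to Y$ whenever $\Gamma_{XY}\neq\emptyset$. A vertex counts among its own ancestors. Every direct effect on $Y$ is a difference between entries of its table.

**Definition 2 (Marginal Law, Histogram).** The *marginal law* of $Y$ is the law of the whole series $(Y_t)_{t\in\mathbb Z}$. Its *histogram* is the law of a single $Y_t$.

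Replacing each $X_t$ by $X_{t+c_X}$ changes no marginal law. Lags can therefore be identified at best up to such *clock offsets*.

A property is *generic* if, for each fixed structure, it holds outside the zero set of a nonzero polynomial in the free entries of the tables.

### 2.2 Assumptions

**Assumption 1 (Short Delays).** There are real numbers $(\tau_X)_{X\in\mathcal V}$ such that
$$0<\gamma+\tau_Y-\tau_X<p_X\qquad\text{for all }X\ne Y,\ \gamma\in\Gamma_{XY}. \tag{1}$$

The numbers $\tau_X$ need not be known. The assumption holds in each of the following cases.

- All memories equal $p$, and all lags between distinct series are at most $p-1$. Take $\tau$ in $(0,1)$, increasing along instantaneous edges.
- All memories equal 1, and the series are refreshed in turn, each reading the latest values of its parents. Take $\tau_X\in(0,1)$ to be the phase of $X$.

The second case realizes every SCG with loops, so the assumption puts no restriction on cycles.

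For an invertible matrix $Q$, the *relative gain array* (Bristol, 1966) is $R(u,b)=Q(u,b)\,Q^{-1}(b,u)$. We write $R_Y^{m,z}$ for that of $Q_Y^{m,z}$.

**Assumption 2 (Regular Tables).** For every $Y$:

1. each $Q_Y^{m,z}$ is invertible, and
2. for all $u$ and $m$, the map $z\mapsto R_Y^{m,z}(u,\cdot)$ is injective.

For a binary series, this says that the odds ratio between $Y_{t-p_Y}$ and $Y_t$ is never 1 and differs between configurations of the parents. The assumption concerns each table separately.

**Assumption 3 (Distinctive Histograms).** Let $X\ne Y$, and let $\varphi$ be a function of $(\bar Y_t,Z^Y_t)$ that involves at most one instant of $X$. If $\varphi$ has the same distribution as $X_t$, then $\varphi$ is an instant of $X$.

This excludes, for example, a parent whose two states are equally likely and could be exchanged unnoticed.

**Property 1.** *For every structure satisfying Assumption 1, Assumptions 2 and 3 are generic.*

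## 3 Root cause analysis

We consider a normal and an anomalous regime. Each is a model as in Definition 1, with the same series and alphabets. Their graphs may differ.

**Definition 3 (Root Cause).** A series $Y$ is *unchanged* if it has the same memory and table in both regimes, and each $\Gamma_{XY}$ is the same up to translation. Otherwise it is a *root cause*.

Translations are excluded because, with a single edge $X\to Y$, a change of delay is just a clock offset.

### 3.1 Existing methods and limitations

Recent work orients edges with the help of an SCG (Loranchet and Assaad, 2025). Other work finds root causes through difference graphs (Ruer et al., 2026), in unknown linear cyclic models (Schkoda and Janzing, 2025), or from thresholded series (Zan et al., 2024). These methods use joint observations. Marginal anomaly scores can locate a single root cause in a polytree (Orchard et al., 2025).

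Less is known about unpaired data. In static nonparametric models, merging marginal datasets generally only constrains the joint model (Gresele et al., 2022). Shajarisales et al. (2015) infer the direction of a deterministic linear filter from two power spectra. Sturma et al. (2023) join unpaired domains in a linear non-Gaussian model by matching the distributions of sources. Assumption 3 plays a similar role here.

A single series of our model is a function of a Markov chain. In general its law determines the chain only up to a continuous family of similarity transformations (Gilbert, 1959; Ito et al., 1992). Hidden Markov models are generically identifiable (Allman et al., 2009), but their observed series does not act on the hidden one.

The closest result is that of Hu and Shum (2012). They allow limited feedback and identify a latent state by diagonalizing an operator built from observed transitions. We borrow this spectral idea. They require the latent state to be linked injectively to a neighbouring observation, and all its values to have distinct eigenvalues. Both conditions typically fail in a network: the rest of the system has exponentially many states, and only the parents act on the observed series. Lemma 3 below derives the rank condition that we need from conditions on individual tables.

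### 3.2 Telling a cause from a symptom

Let $Y$ be binary with $p_Y=1$, and consider
$$g(k)=P(Y_0=0,\ Y_1=0,\ Y_{1+k}=0),\qquad k\ge0 .$$
Under Assumptions 1 and 2, this sequence satisfies a linear recurrence that can be run backwards. The marginal law of $Y$ thus determines a number $g(-1)$, which need not be a probability. Lemma 2 will show that
$$g(-1)=E\Big[\mathbf 1\{Y_0=0\}\;R_Y^{Z_1^Y}(0,0)\Big].$$

Going forwards and backwards $j$ times gives the $j$-th moment of the same quantity. These moments determine the set of values $R_Y^z(0,0)$. The other mechanisms, including feedback, affect how often each value occurs. The values themselves depend only on the table of $Y$.

The next section turns this observation into a reconstruction of the system.

## 4 Direct effects in a general SCG

### 4.1 Identifiability results

Throughout this subsection, Assumptions 1 and 2 hold. Fix a series $Y$ and restrict the model to its ancestors. Perturb $\tau$ so that its fractional parts are distinct and nonzero.

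We say that $X_t$ is *born* at time $t+\tau_X$ and is *alive* during $(t+\tau_X,\ t+\tau_X+p_X)$. By (1), every entry of $Z_t^X$ is alive when $X_t$ is born. At any time $\theta$ other than a birth, the living variables form a state $S(\theta)$ in a fixed finite set $\mathcal S$.

A birth of $X$ acts on $\mathcal S$ by a stochastic matrix $U_X$. Up to a permutation of its columns, $U_X$ is block diagonal with blocks $Q_X^{m,z}$, so it is invertible. For $\theta\le\theta'$, let $P(\theta,\theta')$ be the transition matrix from $S(\theta)$ to $S(\theta')$, and set $P(\theta',\theta)=P(\theta,\theta')^{-1}$. Let $T=P(0,1)$, and let the row vector $\pi$ be the law of $S(0)$.

**Definition 4 (Operator of an Event).** For a function $f$ of $S(\theta)$ and a matrix $A$ indexed by $\mathcal S$, put
$$[f]=P(0,\theta)\,\mathrm{diag}(f)\,P(\theta,0),\qquad \langle A\rangle=\pi A\mathbf 1 .$$
Events are identified with their indicator functions.

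This is the Heisenberg picture of physics. The extrapolated histories of Section 3.2 correspond to its out-of-time-order correlations.

**Lemma 1.**

1. *$[f]$ does not depend on $\theta$ as long as the variables in $f$ are alive. If the variables in $f$ and $g$ are alive together, then $[f][g]=[fg]=[g][f]$.*
2. *$[X_{t+1}=x]=T[X_t=x]T^{-1}$.*
3. *If $f_j$ is a function of $S(\theta_j)$ and $\theta_1\le\dots\le\theta_k$, then $\langle[f_1]\cdots[f_k]\rangle=E[f_1\cdots f_k]$.*
4. *Two events with the same operator are equal as sets of trajectories.*

**Lemma 2.** *Let $W$ be an ancestor of $Y$, and let $e=[W_{t-p_W}=u,\ \bar W_t=m]$. Then*
$$e\,[W_t=b]\,e=\sum_z R_W^{m,z}(u,b)\;e\,[Z^W_t=z]. \tag{2}$$
*Moreover, let $f$ be a function of the state just before the birth of $W_t$. If $[f]$ commutes with $[W_t=b]$, then $f$ does not depend on $W_{t-p_W}$.*

The left side of (2) involves only $W$, and its spectral decomposition reveals the parents of $W$. Applying this repeatedly reaches every ancestor.

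**Lemma 3.** *The matrices $T$ and $[Y_0=y]$, for all letters $y$, generate the algebra of all real matrices indexed by $\mathcal S$.*

Now consider a second model satisfying Assumptions 1 and 2, whose objects carry primes. It contains $Y$, but its other series may be different.

**Lemma 4.** *If $Y$ has the same marginal law in both models, there is an isomorphism $\Phi$ between their matrix algebras such that, for all $t$, $y$ and $A$,*
$$\Phi(T)=T',\qquad \Phi[Y_t=y]=[Y_t=y]',\qquad \langle\Phi(A)\rangle'=\langle A\rangle .$$

**Lemma 5.** *Let $\Phi$ be as in Lemma 4. Suppose that a series $W$ and an integer $c$ satisfy $\Phi[W_{t+c}=x]=[W_t=x]'$ for all $t,x$. Then $p_W=p'_W$, and for each $m$ there is a bijection $\beta_m$ between parent configurations such that*
$$\Phi[\bar W_{t+c}=m,\ Z^W_{t+c}=z]=[\bar W_t=m,\ Z^W_t=\beta_m(z)]',\qquad Q_W'^{\,m,\beta_m(z)}=Q_W^{m,z}.$$

**Definition 5 (Repertoire).** The *repertoire* of $Y$ consists of $p_Y$ and, for each $m$, the set of matrices $\{Q_Y^{m,z}\}_z$.

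It is the table of $Y$ with the names of the parent configurations erased. Taking $W=Y$ and $c=0$ in Lemma 5 gives the first result.

**Theorem 1.** *Among models satisfying Assumptions 1 and 2, the marginal law of $Y$ determines its repertoire. The other series need not be recorded, and their number, alphabets and graph need not be known.*

Histograms suffice to restore the names, and then to reconstruct everything upstream.

**Theorem 2.** *Consider two models with the same series and alphabets, both satisfying Assumptions 1 and 2, the first also satisfying Assumption 3. Suppose that $Y$ has the same marginal law in both, and that every series has the same histogram in both.*

*Then $Y$ has the same ancestors in both models. Each ancestor $W$ has the same parents, memory and table. There are integers $c_X$, indexed by the ancestors, such that for all distinct ancestors $X,W$,*
$$\Gamma'_{XW}=\Gamma_{XW}+c_X-c_W .$$

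*In particular, the marginal laws of all series determine the SCG and all tables. If some vertex descends from all vertices, as in a strongly connected SCG, they determine the joint law up to clock offsets.*

In first-order models, even the histograms can be dropped. The following result is a stochastic counterpart of reconstruction from a single observable in deterministic dynamics (Takens, 1981). It also recovers the division of the system into components.

**Theorem 3.** *Consider generic models that satisfy Assumption 1 and have all memories equal to 1. Within this class, the marginal law of $Y$ determines the whole model on the ancestors of $Y$, including their number, alphabets, graph and tables, up to clock offsets and renaming of series and letters.*

**Corollary 1.** *Suppose that both regimes satisfy Assumptions 1 and 2.*

1. *The two marginal laws of $Y$ determine whether its repertoire has changed. If it has, $Y$ is a root cause. If it has not, $Y$ is unchanged, or the intervention only reassigned the same matrices to parent configurations.*
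2. *If both regimes also satisfy Assumption 3, the marginal laws determine the set of root causes. Any other pair of models that satisfies Assumptions 1 and 2, with the same series and marginal laws, has the same root causes.*

*Proof.* Apply Theorem 1, respectively Theorem 2, to each regime. □

The corollary holds for any number of root causes and any arrangement of cycles. It uses neither an adjustment set nor the order in which anomalies appear.

### 4.2 Other models

#### 4.2.1 Synchronous updates

A standard dynamic Bayesian network of order $p$ has all memories equal to $p$ and lags in $\{1,\dots,p\}$. It may violate (1), but with $\tau=0$ it satisfies
$$0<\gamma+\tau_Y-\tau_X\le p_X\qquad\text{for all }X\ne Y,\ \gamma\in\Gamma_{XY}. \tag{3}$$
Identity (2) is then unavailable, but a determinant version survives.

Fix $Y$, a word $m$ of length $p_Y-1$, and two letters, which we call 0 and 1. Let $I_Y$ be the unweighted mean over $z$ of
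$$\log\frac{Q_Y^{m,z}(0,0)\,Q_Y^{m,z}(1,1)}{Q_Y^{m,z}(0,1)\,Q_Y^{m,z}(1,0)} .$$
It depends only on the table of $Y$. For $u,b\in\{0,1\}$ and finite words $v,w$, let $H_{ub}(v,w)$ be the probability that consecutive values of $Y$ spell $v\,u\,m\,b\,w$.

**Theorem 4.** *Fix a structure satisfying (3). For generic tables, the four matrices $H_{ub}$ have the same finite rank $d$. There are lists $\mathcal A_0,\mathcal A_1,\mathcal B_0,\mathcal B_1$ of $d$ words for which the four minors $D_{ub}=\det H_{ub}[\mathcal A_u,\mathcal B_b]$ are nonzero, and for any such lists,*
$$I_Y=\frac1d\log\frac{D_{00}D_{11}}{D_{01}D_{10}} . \tag{4}$$
*Consequently, for almost every pair of regimes with this structure and a prescribed set of root causes, $Y$ is a root cause if and only if the right side of (4) differs between the regimes.*

#### 4.2.2 Linear models

Consider a stable linear dynamic SCM as in Ferreira (2023), with independent white noises of variances $\sigma_X^2>0$. Suppose that every series has a loop. Let $p_X$ be the largest lag of $X$ on itself and $a_X\ne0$ the corresponding coefficient. Let $S_Y(\zeta)$ be the rational function equal to $\sum_k\mathrm{Cov}(Y_0,Y_k)\zeta^k$ on the unit circle.

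**Proposition 1.** *If the lags satisfy (1), then*
$$\lim_{\zeta\to0}\zeta^{-p_Y}S_Y(\zeta)=-\sigma_Y^2/a_Y .$$

Thus the spectrum of $Y$ alone reveals any intervention on $Y$ that changes $\sigma_Y^2/a_Y$. No intervention elsewhere can imitate it while preserving the hypotheses. This needs no genericity and allows Gaussian noise. It does not detect a change confined to the coefficients of other series on $Y$.

#### 4.2.3 Discussion towards completeness

Some memory is necessary. If $X$ is an independent and identically distributed source acting on $Y$ at one lag, the law of $Y$ depends only on its table averaged over $X$.

Some condition on delays is necessary too. In the following example, (1) would hold if both inequalities were allowed to be weak.

**Proposition 2.** *Let $\mathcal V=\{X,Y\}$, $p_X=p_Y=1$, $\Gamma_{XY}=\{0,1\}$ and $\Gamma_{YX}=\emptyset$. For generic tables, there is a continuum of models with this structure and the same two marginal laws, but with different tables for $Y$.*

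The proof shifts one clock by a fraction of a step. We do not claim that (1) is necessary for each individual structure. In particular, we do not know whether Theorem 2 extends to all structures satisfying (3).

## 5 Conclusion

In finite-state systems with short delays and regular tables, each series carries enough information to recover its own repertoire, whatever feedback surrounds it. With distinctive histograms, separate recordings determine the SCG, the direct effects and the root causes, up to delays on the edges. For this class, neither cycles nor the lack of a common clock prevent root cause analysis. For synchronous and linear models we identify an invariant of each mechanism, rather than the whole mechanism.

These are identifiability results, and we claim no bound on sample size. The state space grows exponentially with the number of ancestors, and backward extrapolation may be badly conditioned. The results also assume stationary regimes and exclude interventions that erase the memory of a series, such as fixing it to a constant. Stable estimation from short anomalies and an extension to continuous states are the main open questions.

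## A Appendix

### A.1 Proof of Property 1

The determinant of a stochastic matrix is a nonzero polynomial. A permutation matrix equals its relative gain array, so each row of that array is a nonconstant rational function on stochastic matrices. Matrices with different $z$ have disjoint parameters. Hence Assumption 2 is generic.

Assumption 3 involves finitely many functions $\varphi$. The differences $P(\varphi=x)-P(X_t=x)$ are rational in the tables, because the stationary vector of an irreducible chain is rational in its transition matrix. For each $\varphi$ that is not an instant of $X$, it suffices to find one model in which some difference is nonzero.

Make all variables independent, with law $\rho$ for $X$ and uniform laws elsewhere.

- If $\varphi$ involves no instant of $X$, its law does not depend on $\rho$, and we choose $\rho$ different from it.
- Otherwise $\varphi$ involves one instant $X_s$, and there is a configuration with $X_s=x$ and $\varphi\ne x$. As $\rho(x)\to1$, the probability $P(\varphi=x)$ stays bounded away from 1. □

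### A.2 Proofs of the lemmas

**Lemma 1.** Suppose that the variables in $f$ survive a birth with matrix $U$. Let $f^-$ and $f^+$ express $f$ in the states before and after it. Possible transitions preserve the value of $f$, so $\mathrm{diag}(f^-)U=U\,\mathrm{diag}(f^+)$. This gives independence of $\theta$. Computing at a common time gives the product rule.

Item 2 follows from $P(\theta+1,\theta'+1)=P(\theta,\theta')$.

For item 3, note that $\pi P(0,\theta)$ is the law of $S(\theta)$ and that $P(\theta,0)\mathbf 1=\mathbf 1$, for either sign of $\theta$. The product telescopes to
$$\pi P(0,\theta_1)\,\mathrm{diag}(f_1)\,P(\theta_1,\theta_2)\cdots\mathrm{diag}(f_k)\,\mathbf 1,$$
which is the stated expectation by the Markov property.

For item 4, let $A$ be the earlier event and $B$ the later one. If $[A]=[B]$, then $P(A\setminus B)=\langle[A](I-[B])\rangle=0$ and $P(B\setminus A)=\langle(I-[A])[B]\rangle=0$. Every finite configuration has positive probability, so $A=B$. □

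**Lemma 2.** Let $\theta$ be just before the birth of $W_t$, and conjugate so that functions of $S(\theta)$ become diagonal. Write the state as $(u,m,h)$, where $h$ holds the living instants of the other series and determines $z$.

The operator $[W_t=b]$ becomes $U_W\,\mathrm{diag}(\mathbf 1\{W_t=b\})\,U_W^{-1}$. It is block diagonal, with one block for each $(m,h)$. With $Q=Q_W^{m,z}$, that block has entries
$$(u,u')\longmapsto Q(u,b)\,Q^{-1}(b,u').$$
Multiplying by $e$ on both sides keeps the entry $(u,u)$ of the blocks with the given $m$. This proves (2).

Each block has rank one, and its range is spanned by the positive vector $Q(\cdot,b)$. A diagonal matrix commuting with it has this vector as an eigenvector, and is therefore scalar. This proves the second claim. □

**Lemma 3.** The generated algebra contains $I=\sum_y[Y_0=y]$, and contains $T^{-1}$ by the Cayley–Hamilton theorem. By Lemma 1, if it contains the operators of one instant of a series, it contains those of all its instants.

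Suppose this holds for $W$. The algebra then contains $e$ and the left side of (2) for every $b$. The idempotents $e[Z_t^W=z]$ are orthogonal, sum to $e$, and have distinct vectors of eigenvalues $R_W^{m,z}(u,\cdot)$. By polynomial interpolation, each belongs to the algebra. Summing over $u$ and $m$ gives $[Z_t^W=z]$. Summing further gives the operators of an instant of each parent of $W$.

By induction from $Y$, the algebra contains the operators of all ancestors. Products of those alive at time 0 give every diagonal matrix unit. The matrix $T^k$ has positive entries for $k\ge\max_Xp_X$. Multiplying it on both sides by diagonal matrix units gives every matrix unit. □

**Lemma 4.** Put $E_y=[Y_0=y]$, and let $\mathfrak B$ be the algebra generated by the pairs $(T,T')$ and $(E_y,E'_y)$. Since $\sum_yE_y=I$, it is spanned by pairs of corresponding products
$$E_{y_0}TE_{y_1}\cdots TE_{y_k}=[Y_0=y_0]\cdots[Y_k=y_k]\,T^k .$$
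The value of $\langle\cdot\rangle$ on this product is $P(Y_0=y_0,\dots,Y_k=y_k)$. Hence $\langle A\rangle=\langle A'\rangle'$ for every $(A,A')\in\mathfrak B$.

By Lemma 3, $\mathfrak B$ projects onto both full matrix algebras. If $(0,A')\in\mathfrak B$, then $\pi'B'A'C'\mathbf 1=0$ for all matrices $B',C'$, which forces $A'=0$. The symmetric statement also holds. Thus $\mathfrak B$ is the graph of an isomorphism $\Phi$. Conjugating by powers of $T$ gives the claim for every $t$. □

**Lemma 5.** For $1\le s<p_W$, the variables $W_0$ and $W_s$ are alive together, so their operators commute. For $s=p_W$ they do not, by the second part of Lemma 2. An isomorphism preserves commutation, so $p_W=p'_W$.

Fix $u$ and $m$. The map $\Phi$ sends $e$ and the left sides of (2) at time $t+c$ to their primed counterparts at time $t$. In each model, (2) is a joint spectral decomposition into nonzero idempotents with distinct vectors of eigenvalues. Such a decomposition is unique. Hence there is a bijection $\beta_{u,m}$, independent of $t$, with
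$$\Phi\big(e\,[Z^W_{t+c}=z]\big)=e'\,[Z_t^W=\beta_{u,m}(z)]'.$$

The operator $[\bar W_{t+c}=m,\ Z^W_{t+c}=z]$ commutes with $[W_{t+c}=b]$, since these variables are alive together just after the birth of $W_{t+c}$. Its image is
$$\sum_u[W_{t-p_W}=u,\ \bar W_t=m,\ Z^W_t=\beta_{u,m}(z)]',$$
which therefore commutes with $[W_t=b]'$. By Lemma 2, $\beta_{u,m}$ does not depend on $u$.

Finally, Lemma 1 gives
$$Q_W^{m,z}(u,b)=\frac{\langle e\,[Z^W_{t+c}=z]\,[W_{t+c}=b]\rangle}{\langle e\,[Z^W_{t+c}=z]\rangle},$$
and $\Phi$ preserves the numerator and the denominator. □

### A.3 Proof of Theorem 2

Take $\Phi$ from Lemma 4. Call $W$ *matched* if it is an ancestor of $Y$ in both models and, for some integer $c_W$, we have $\Phi[W_{t+c_W}=x]=[W_t=x]'$ for all $t,x$. This integer is unique by item 4 of Lemma 1. The series $Y$ is matched with $c_Y=0$.

Let $W$ be matched with $c=c_W$, and take the bijections $\beta_m$ of Lemma 5. Fix $X\ne W$ with $\Gamma'_{XW}\neq\emptyset$. For $\gamma'\in\Gamma'_{XW}$, let $\varphi_{\gamma'}(m,z)$ be the coordinate $(X,\gamma')$ of $\beta_m(z)$. Lemma 5 at $t=\gamma'$ gives
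$$[X_0=x]'=\Phi\big[\varphi_{\gamma'}(\bar W_{\gamma'+c},Z^W_{\gamma'+c})=x\big]. \tag{5}$$
By item 4 of Lemma 1, the function $\psi=\varphi_{\gamma'}(\bar W_{\gamma'+c},Z^W_{\gamma'+c})$ of the trajectory is the same for all $\gamma'$. By (5), its distribution is the histogram of $X$, which is common to both models.

Let $K$ be the set of times $s$ such that $\psi$ depends on $X_s$. Assumption 3 implies $K\ne\emptyset$. Each expression of $\psi$ involves only the instants $X_{\gamma'+c-\gamma}$ with $\gamma\in\Gamma_{XW}$. Therefore
$$\Gamma'_{XW}+c-K\subseteq\Gamma_{XW}.$$
Nonempty finite sets of integers satisfy $|A+B|\ge|A|+|B|-1$, so
$$|\Gamma_{XW}|\ge|\Gamma'_{XW}|+|K|-1. \tag{6}$$

In particular $|\Gamma_{XW}|\ge|\Gamma'_{XW}|$ for every $X\ne W$, the case $\Gamma'_{XW}=\emptyset$ being trivial. Since $\beta_m$ is a bijection, $W$ has equally many parent configurations in the two models. All these inequalities are therefore equalities, and $W$ has the same parents in both.

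For a parent $X$, (6) now gives $K=\{c_X\}$ for some integer $c_X$, and Assumption 3 gives $\psi=X_{c_X}$. By (5), $X$ is matched. Moreover $\Gamma'_{XW}=\Gamma_{XW}+c_X-c_W$, and $\beta_m$ is the identification of coordinates given by these translations. By Lemma 5, the tables of $W$ agree.

By induction, the two sets of ancestors coincide and all ancestors are matched. On this set, the second model is the first with each $X_t$ replaced by $X_{t+c_X}$. The final statements follow by applying this to each $Y$. □

### A.4 Proof of Theorem 3

With all memories equal to 1, Assumption 1 allows exactly one lag per edge. Call two parent configurations *adjacent* if they differ in one coordinate. A set *splits* a pair if it contains exactly one of its members. The generic conditions that we use are Assumption 2 and the following.

> (C) Let $W$ be an ancestor of $Y$, and let $\Psi,\Xi$ be sets of its parent configurations. If $[Z^W_0\in\Psi]$ commutes with $[Z^W_1\in\Xi]$, then no adjacent pair is split by both $\Psi$ and $\Xi$.

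**Condition (C) is generic.** Suppose that both sets split a pair $z,\tilde z$, which differ at the parent $X$ with values $x,\tilde x$. The commutator is rational in the tables and is defined wherever they are invertible.

Give every series other than $X$ the identity matrix as its table. Give $X$ the matrix $I+\varepsilon L$, where $L$ has zero row sums and off-diagonal entries 1. Up to a common conjugation, the two operators are $\mathrm{diag}(\mathbf 1_\Psi)$ and $U_X\mathrm{diag}(\mathbf 1_\Xi)U_X^{-1}$. Between two states that differ only at $X$ and have configurations $z,\tilde z$, their commutator has the entry
$$\varepsilon\,\big(\mathbf 1_\Psi(z)-\mathbf 1_\Psi(\tilde z)\big)\big(\mathbf 1_\Xi(\tilde z)-\mathbf 1_\Xi(z)\big)+O(\varepsilon^2).$$
The commutator is thus not identically zero. There are finitely many choices of $Y,W,\Psi,\Xi$, so (C) is generic.

**Reconstruction.** Take two models satisfying these conditions with the same marginal law for $Y$, and take $\Phi$ from Lemma 4. Say that $W$ *matches* $W'$ if $\Phi[W_{t+c}=x]=[W'_t=\sigma(x)]'$ for all $t,x$, for some integer $c$ and bijection $\sigma$. By item 4 of Lemma 1, each series of either model has at most one match, and $c,\sigma$ are unique. The series $Y$ matches itself.

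Let $W$ match $W'$. After renaming, Lemma 5 gives a bijection $\beta$ between their parent configurations. Let $A,B$ be distinct parents of $W'$, both different from $W'$. Each is updated once between the births of $W'_0$ and $W'_1$. Say $B$ is updated first.

The $A$-coordinate of $Z_0^{W'}$ and the $B$-coordinate of $Z_1^{W'}$ are then alive together, so their operators commute. Pull this relation back by $\Phi$, shift time, and apply (C). It follows that the images under $\beta$ of adjacent configurations cannot differ at both $A$ and $B$.

Hence $\beta$ preserves adjacency, and by symmetry so does $\beta^{-1}$. An isomorphism between Cartesian products of complete graphs, each with at least two vertices, permutes the coordinates and relabels each one (Hammack et al., 2011, Chapter 6). The parents of $W$ therefore match those of $W'$, with lags corresponding under the offsets. The tables correspond by Lemma 5. Induction from $Y$ completes the proof. □

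### A.5 Proof of Theorem 4

Restrict the model to the ancestors of $Y$, and place time 0 just before the birth of $Y_0$. Births may now be simultaneous. By (3), every birth reads only the state just before it, so the states still form a Markov chain.

Write a state as $(r,h)$, where $r$ is the word of living instants of $Y$. Let $d$ be the number of values of $h$. The block of $T$ from $r=um$ to $r=mb$ factorizes as
$$T_{ub}=\Delta_{ub}\,B_u\,C_b .$$
Here $\Delta_{ub}$ is diagonal with entries $Q_Y^{m,z(h)}(u,b)$. The matrix $B_u$ describes the births simultaneous with that of $Y_0$, which see the word $um$. The matrix $C_b$ describes the remaining births of the period, which see $mb$.

Define

- $A_u(v,h)$ as the probability that the past of $Y$ ends with $v\,u\,m$ and the rest of the state is $h$, and
- $F_b(h,w)$ as the probability that the next values of $Y$ spell $w$, given the state $(mb,h)$.

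The Markov property gives
$$H_{ub}=A_u\,\Delta_{ub}\,B_u\,C_b\,F_b. \tag{7}$$

**Generically, all factors have rank $d$.** Their entries are rational in the tables, so one example suffices. Choose a spanning tree of the ancestors directed towards $Y$, and one lag on each of its edges. Choose tables that ignore all other arguments from other series and satisfy Assumption 2 for this smaller structure. They exist by the first paragraph of the proof of Property 1.

Add $\varepsilon\cdot\mathrm{depth}(X)$ to each $\tau_X$. Every retained delay decreases by $\varepsilon$, so (1) holds for small $\varepsilon>0$. The variables born before time 0 are unchanged, and so is $T$. Since $Y$ has no children in the tree, $B_uC_b$ is a product of invertible update matrices.

Put $E_y=[Y_{-1}=y]$. By Lemma 3, the products $G=E_{y_0}TE_{y_1}\cdots TE_{y_k}$ span all matrices. Hence the vectors $\pi G$ span all row vectors, and the vectors $G\mathbf 1$ span all column vectors. The restriction of $\pi G$ to the block $um$ is zero or a row of $A_u$. The restriction of $G\mathbf 1$ to the block $mb$ is zero or a column of $F_b$. Both matrices therefore have rank $d$.

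**The formula.** When all factors have rank $d$, so does $H_{ub}$. Choosing $d$ independent rows of each $A_u$ and $d$ independent columns of each $F_b$ gives nonzero minors. For any lists with nonzero minors, take determinants in (7). The factors depending only on $u$ or only on $b$ cancel, leaving
$$\frac{D_{00}D_{11}}{D_{01}D_{10}}=\prod_h\frac{Q_Y^{m,z(h)}(0,0)\,Q_Y^{m,z(h)}(1,1)}{Q_Y^{m,z(h)}(0,1)\,Q_Y^{m,z(h)}(1,0)} .$$
Every $z$ arises from equally many values of $h$, which proves (4).

For almost every pair of regimes, (4) holds in both. If $Y$ is unchanged, so is $I_Y$. If $Y$ is a root cause, its two tables are separate parameters. Since $I_Y$ is a nonconstant analytic function of the table, its two values differ almost everywhere. □

### A.6 Proofs of the propositions

**Proposition 1.** Let $M(\zeta)=I-\sum_\gamma A_\gamma\zeta^\gamma$, where $(A_\gamma)_{YX}$ is the coefficient of $X_{t-\gamma}$ in the equation of $Y_t$. Let $D=\mathrm{diag}(\sigma_X^2)$. Then $S_Y$ is the $Y$-th diagonal entry of $M(\zeta)^{-1}DM(1/\zeta)^{-\top}$.

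For real $\zeta>0$, set $\Lambda(\zeta)=\mathrm{diag}(\zeta^{\tau_X})$ and $\hat M=\Lambda M\Lambda^{-1}$. Replacing $M$ by $\hat M$ conjugates the spectral matrix by $\Lambda(\zeta)$, which preserves its diagonal. The off-diagonal entries of $\hat M$ are combinations of the powers $\zeta^{\gamma+\tau_Y-\tau_X}$. As $\zeta\downarrow0$, the two inequalities in (1) give respectively
$$\hat M(\zeta)\to I,\qquad N(\zeta):=\hat M(1/\zeta)\,\mathrm{diag}(\zeta^{p_X})\to-\mathrm{diag}(a_X).$$
Since $\hat M(1/\zeta)^{-\top}=N(\zeta)^{-\top}\mathrm{diag}(\zeta^{p_X})$, we obtain
$$\zeta^{-p_Y}S_Y(\zeta)=\big(\hat M(\zeta)^{-1}DN(\zeta)^{-\top}\big)_{YY}\longrightarrow-\sigma_Y^2/a_Y .$$
The left side is rational, so this is its limit at 0. □

**Proposition 2.** The pair $(X_t,Y_t)$ is a Markov chain with transition matrix
$$T\big((x,y),(x',y')\big)=B(x,x')\,Q_Y^{(x,x')}(y,y'),$$
where $B$ is the table of $X$. Let $G=(I+\varepsilon(B-I))\otimes I$ and $T_\varepsilon=GTG^{-1}$. For small $\varepsilon$, this is a stochastic matrix with positive entries and stationary vector $\pi G^{-1}$.

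For every function $f$ of $x$, we have $T_\varepsilon(f\otimes\mathbf 1)=Bf\otimes\mathbf 1$. Thus $T_\varepsilon$ has the same form as $T$, with the same $B$, and $X$ keeps its marginal law. The matrix $G$ fixes $\mathbf 1$ and commutes with the diagonal indicators of the values of $y$. Hence $Y$ keeps its marginal law too.

The derivative of $T_\varepsilon$ at 0 is the commutator of $B\otimes I$ and $T$. To see that it is generically nonzero, take $B$ invertible and $Q_Y^{(x,x')}(y,y')=r(y'\mid x)$, with $r(y'\mid\cdot)$ nonconstant for some $y'$. The corresponding block of $T$ is $\mathrm{diag}(r(y'\mid\cdot))\,B$. It does not commute with $B$, because a nonscalar diagonal matrix cannot commute with a matrix whose entries are all positive. The table of $Y$ therefore generically varies with $\varepsilon$. □
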